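\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Rates for Level Set Extrapolation]{Optimal Rates for Level Set Extrapolation of Stable Random Fields of Mat\'ern Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how fast the excursion sets of a stable random field can be recovered inside a region observed on a grid of mesh $h$. The field is a symmetric $\alpha$-stable moving average on $\R^d$, $0<\alpha<2$. Its kernel is smooth and rapidly decreasing away from the origin, where it is nonzero and has a nonlocal homogeneous singularity of degree $\beta>0$. Mat\'ern kernels with non-integer $\beta$ are examples. The error is the expected volume of the symmetric difference of excursion sets at a fixed level. For $\alpha<1$, the best linear predictor has error of order $h^{\beta+d}$. For $d\ge2$ and every $\alpha$, the best of all predictors has error of order $h^{\beta+d/\alpha}$. For $d=1$ this order is attainable above an explicit critical index $\alpha_*(\beta)<1/6$ and unattainable below it, where we determine the exact exponent.
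\end{abstract}

\maketitle

\section{Introduction}

For a Gaussian random field with known mean and covariance, the conditional median of an unobserved value is an affine function of the data. Heavy-tailed fields offer no such guarantee. Das, Makogin and Spodarev \cite{DMS} proposed to extrapolate them by the linear predictor which has the marginal law of the field and minimizes the expected volume of the symmetric difference of excursion sets. They presented it as a cheap alternative to conditional simulation, solved the Gaussian case, and named $\alpha$-stable fields as the intended application.

The approach was developed in \cite{MS}, where consistency is proved without moment assumptions, and was carried over to max-stable fields in \cite{MSS}. Other linear predictors of stable fields are studied in \cite{KSS}. We know of no convergence rates for the level set error in the stable case. On the cost of linearity, the closest results point in opposite directions. The Bayesian interpolator of a symmetric stable first order autoregression is linear \cite{ATWU}. In contrast, Bevilacqua and Araya \cite[Proposition 8]{BA} construct a Poisson-driven process on the line, with finite moments and Mat\'ern covariance, for which a nonlinear predictor has a smaller order of mean square error than kriging.

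We determine both the error of the method of \cite{DMS} and the extent to which any other method can improve on it. Our fields are symmetric $\alpha$-stable moving averages whose kernels satisfy conditions (A1)--(A3) below, with a singularity of degree $\beta$ at the origin. They include stable versions of the non-Gaussian Mat\'ern fields of \cite{Bolin}. We predict inside a region observed on a grid of mesh $h$, and obtain the following orders of the smallest error.
\[
\begin{array}{c|c|c}
 & \text{linear predictors} & \text{all predictors, if } d\ge2 \text{ or } \alpha>\alpha_*(\beta)\\ \hline
1<\alpha<2 & h^{\beta+d/\alpha} & h^{\beta+d/\alpha}\\
\alpha=1 & h^{\beta+d}\log(1/h) & h^{\beta+d}\\
0<\alpha<1 & h^{\beta+d} & h^{\beta+d/\alpha}
\end{array}
\]
Here
\begin{equation}\label{eq:astar}
\alpha_*(\beta)=\max_{m\in\mathbb N}\frac{m-1-\beta}{m(2m-1)}\in\Big(0,\frac16\Big).
\end{equation}
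In the remaining case $d=1$, $\alpha\le\alpha_*(\beta)$, the smallest error over all predictors is $h^{\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\beta+\frac1\alpha,\ \min_{m\in\mathbb N}\gamma_m\Big\},\qquad
\gamma_m=(m+\beta)\Big(1+\frac1{\alpha(2m-1)}\Big).
\end{equation}
The linear rates are attained under the marginal constraint of \cite{DMS}. The optimal rates are attained by conditional simulation, which satisfies that constraint too. Hence the constraint costs nothing in the rate, while linearity is order optimal exactly when $\alpha>1$.

A linear predictor errs whenever one large jump of the noise falls into a grid cell near the target. A nonlinear predictor can locate the jump, and is misled only by clusters of jumps much tighter than the mesh. Such clusters are negligible for $d\ge2$, but can dominate the error on the line.

Several ideas are borrowed. Clusters built from divided differences, and the exponent $2m-1$, come from super-resolution \cite{Donoho,BGY}. Discarding all but the largest jumps follows compressed sensing \cite{CDD}. Comparing two conditionally independent copies goes back to \cite{CH}; see also \cite{JKDP}. The lower bounds for general predictors use Le Cam's two-point method. The main new tool is Lemma \ref{lem:chain}, which describes, over all scales at once, the clusters that a grid cannot resolve.

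Section \ref{sec:lower} introduces the model and proves the lower bounds for arbitrary predictors. Linear predictors are treated in Section \ref{sec:lin} and conditional simulation in Section \ref{sec:cs}. Section \ref{sec:ex} evaluates the rates in two examples.

We use the following notation. The Euclidean norm is $|\cdot|$, the volume is $v_d$, and $\br x=1+|x|$, so that $\br{x+y}\le\br x\br y$. We write $\I$ for indicators, $\delta_s$ for Dirac measures, and $[y_0,\dots,y_k]\phi=\sum_i\phi(y_i)/\prod_{j\ne i}(y_i-y_j)$ for divided differences. Positive constants $c,C$ may depend on the model, the level and auxiliary parameters. They never depend on the mesh $h$, the target point or the predictor. All statements concern sufficiently small $h$.

\section{Lower Bounds for Extrapolation via Level Sets}\label{sec:lower}

Let $0<\alpha<2$, and let $L$ be a symmetric $\alpha$-stable random measure on $\R^d$ with $\E\exp(i\int g\,dL)=\exp(-\int|g|^\alpha)$; see \cite{ST}. Consider a measurable version of
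\[
X(t)=\int_{\R^d}f(t-s)\,L(ds),\qquad t\in\R^d .
\]
Throughout, the kernel $f$ is known and satisfies the following conditions.
\begin{itemize}
\item[(A1)] $f$ is continuous, $f(0)\neq0$, $f\in C^\infty(\R^d\setminus\{0\})$, and $f$ and all its derivatives decay faster than any power at infinity.
\item[(A2)] There are $\beta>0$, a polynomial $P$ of degree less than $\beta$, and a function $K\in C^\infty(\R^d\setminus\{0\})$, positively homogeneous of degree $\beta$, such that $\partial^k(f-P-K)(s)=o(|s|^{\beta-|k|})$ as $s\to0$ for every multi-index $k$.
\item[(A3)] The singularity is \emph{nonlocal}: $p(\partial)K\not\equiv0$ on $\R^d\setminus\{0\}$ for every polynomial $p\ne0$.
\end{itemize}

\begin{example}
Suppose that neither $\beta$ nor $\beta+d$ is an even integer. The Mat\'ern kernel $|s|^{\beta/2}\mathcal K_{\beta/2}(|s|)$, where $\mathcal K$ is the modified Bessel function, and the kernel $\exp(-|s|^\beta)$ satisfy (A1) and (A2) with $K$ a nonzero multiple of $|s|^\beta$. Away from the origin, the Fourier transform of $K$ is a nonzero multiple of $|\xi|^{-\beta-d}$. If $p(\partial)K$ were supported at the origin, then $p(i\xi)|\xi|^{-\beta-d}$ would be a polynomial. This is impossible for $p\neq0$, so (A3) holds.
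\end{example}

The field is observed on $T_h=h\Z^d\cap[-1,2]^d$ and predicted on $W=[0,1]^d$. A \emph{predictor} $\widehat X(t)$ is any measurable function of $t$, the observations and an independent random seed. With $A_X(u)=\{t\in W:X(t)>u\}$, its error at a fixed level $u\in\R$ is
\[
\mathcal E_u(\widehat X)=\E\,v_d\big(A_X(u)\triangle A_{\widehat X}(u)\big)
=\int_W\PP\big(\I\{X(t)>u\}\ne\I\{\widehat X(t)>u\}\big)\,dt .
\]
The distribution function $F$ of $X(0)$ has a bounded, continuous, strictly positive density.

We shall bound the integrand for fixed $t$, in coordinates in which the mesh is one and the target is the origin. Put
\[
H=\beta+d/\alpha,\qquad \eps=h^H,\qquad R_0=h^{-d/\alpha},\qquad f_h(s)=h^{-\beta}f(hs).
\]
Then
\[
Y(x):=\eps^{-1}X(t+hx)=\int f_h(x-s)\,M(ds)=:f_h*M(x),
\]
where $M$ has the law of $L$. We observe $Y$ on $\Gamma=(T_h-t)/h$, which contains all points of a translate of $\Z^d$ with $|x|\le1/h$. Set $\Gamma_0=\Gamma\cup\{0\}$. We represent $M$ as the symmetrically summed series $\sum_ir_i\delta_{s_i}$, whose \emph{atoms} $(s_i,r_i)$ form a Poisson process of intensity $\Lambda(ds\,dr)=c_\alpha|r|^{-\alpha-1}ds\,dr$. An atom $(s,r)$ contributes $f(-hs)\,r/R_0$ to $X(t)$.

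Let $K_h(s)=h^{-\beta}(f-P)(hs)$. Then $f_h-K_h$ is a polynomial of degree less than $\beta$, and (A1), (A2) give
\begin{equation}\label{eq:symbol}
|\partial^kK_h(s)|\le C_k|s|^{\beta-|k|}\quad(s\ne0),\qquad
K_h\to K\ \text{ in } C^\infty(\R^d\setminus\{0\})\ \text{ as } h\to0 .
\end{equation}
Call $t$ \emph{remote} if $\operatorname{dist}(0,\Gamma)\ge1/4$. Remote points fill at least a third of $W$, so lower bounds need only be proved for them.

\begin{lemma}\label{lem:sample}
There are balls $I_0,\dots,I_J$, independent of $h$ and $t$, such that for remote $t$ every function $g=\sum_{x\in\Gamma_0}\lambda_xf_h(x-\cdot)$ satisfies
\[
\max_{x\in\Gamma_0}\br x^{-\beta}|\lambda_x|\le C\max_{x\in\Gamma_0,\ i\le J}\ \br x^{-\beta}\inf_{x+I_i}|g| .
\]
\end{lemma}

\begin{proof}
Fix an integer $n>2\beta+d$. In the punctured open unit ball choose points $y_1,\dots,y_J$ unisolvent for polynomials of degree less than $n$. By (A3) and homogeneity, $K(-\cdot)$ differs from its interpolating polynomial at some further point $y_0$ of that set. Let $U_i$ be small closed balls around the $y_i$. For $z\in\prod_iU_i$, the interpolation error
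\[
E_z\phi=\phi(z_0)-\sum_{i=1}^Jc_i(z)\phi(z_i)
\]
has bounded coefficients, annihilates polynomials of degree less than $n$, and satisfies $|E_zK(-\cdot)|\ge2c_1>0$. By \eqref{eq:symbol}, $|E_zf_h(-\eta\,\cdot)|\ge c_1\eta^\beta$ for all $0<\eta\le1/8$.

Let $x$ maximize $\br x^{-\beta}|\lambda_x|$, so that $|\lambda_{x'}|\le\br{x'-x}^\beta|\lambda_x|$ for all $x'\in\Gamma_0$. Write $g(x+s)=\lambda_xf_h(-s)+g_1(s)$. The points of $\Gamma_0$ are at least $1/4$ apart. Hence on $|s|\le1/8$ the derivatives of $g_1$ of order $n$ are bounded by
\[
C|\lambda_x|\sum_{x'\ne x}\br{x'-x}^{2\beta-n}\le C|\lambda_x| .
\]
Taylor's formula gives $|E_zg(x+\eta\,\cdot)|\ge(c_1\eta^\beta-C\eta^n)|\lambda_x|$. Fixing a small $\eta$, we obtain $|\lambda_x|\le C\max_i|g(x+\eta z_i)|$ for every $z\in\prod_iU_i$. The claim follows with $I_i=\eta U_i$.
\end{proof}

Split $M=M_1+M_2$ into independent parts with intensity $\Lambda/2$ each, and let $Z$ be the restriction of $f_h*M_1$ to $\Gamma_0$. For a Borel rule $\psi:\R^\Gamma\to\{0,1\}$ and a vector $V\in\R^{\Gamma_0}$, put
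\[
\err(V)=\PP\big(\psi((Z+V)|_\Gamma)\ne\I\{\eps(Z(0)+V(0))>u\}\big).
\]

\begin{lemma}\label{lem:two}
Let $t$ be remote, and let $V,V',D\in\R^{\Gamma_0}$ satisfy $V-V'=D$ on $\Gamma$, $\eps|V(0)|\le C_0$ and $\sum_{x\in\Gamma_0}\br x^\beta|D(x)|\le C_0$. Put $\Theta=|V(0)-V'(0)-D(0)|$. Then
\[
\err(V)+\err(V')\ge c\min(1,\eps\Theta),
\]
where $c$ depends on $C_0$ but not on $\psi$.
\end{lemma}

\begin{proof}
Let $S$ be a positive $\alpha/2$-stable random measure with $\E\exp(-\int\phi\,dS)=\exp(-\frac12\int(2\phi)^{\alpha/2})$ for $\phi\ge0$. Comparing characteristic functions, we may assume that, given $S$, the vector $Z$ is centred Gaussian with covariance matrix $\Sigma$ defined by $\lambda^\top\Sigma\lambda=\int g^2dS$. Here $g$ is as in Lemma \ref{lem:sample}.

Positive stable variables have finite negative moments of all orders, and the law of $\eps^2\int f_h(-s)^2S(ds)$ does not depend on $h$. By a union bound there is $c_2>0$ such that, with probability at least $1/2$,
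\[
S(x+I_i)\ge c_2\br x^{-2\beta}\ \text{ for all } x,i,\qquad c_2\le\eps^2\Sigma_{00}\le1/c_2 .
\]
Condition on such an $S$. Lemma \ref{lem:sample} gives $\lambda^\top\Sigma\lambda\ge c\max_x\br x^{-2\beta}\lambda_x^2$. Therefore $\Sigma$ is invertible and
\[
\varsigma:=D^\top\Sigma^{-1}D=\sup_{\lambda\ne0}\frac{(\lambda^\top D)^2}{\lambda^\top\Sigma\lambda}\le C .
\]
With $\xi=D^\top\Sigma^{-1}Z$, we have $\PP(Z\in A)=\E[\I\{Z+D\in A\}e^{-\xi-\varsigma/2}]$ for all Borel sets $A$.

The vectors $Z+V$ and $Z+D+V'$ agree on $\Gamma$ and differ by $\Theta$ at $0$. Hence $\psi$ errs on one of them if $\eps(Z(0)+V(0))$ lies in a certain open interval with endpoint $u$ and length $\min(1,\eps\Theta)$. This event has probability at least $c\min(1,\eps\Theta)$. Given a value of $Z(0)$ in this event, $\xi$ is Gaussian with mean $D(0)Z(0)/\Sigma_{00}=O(\eps)$. So $\xi\le C$ with conditional probability at least $1/2$, and then $e^{-\xi-\varsigma/2}\ge c$. Averaging over $S$ completes the proof.
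\end{proof}

\begin{theorem}\label{thm:lower}
Assume {\rm(A1)--(A3)}. Every predictor satisfies $\mathcal E_u(\widehat X)\ge c\,h^{\beta+d/\alpha}$. If $d=1$, it satisfies $\mathcal E_u(\widehat X)\ge c\,h^\gamma$ with $\gamma$ from \eqref{eq:gamma}.
\end{theorem}

\begin{proof}
Fix a remote $t$ and condition on the random seed. Then $\I\{\widehat X(t)>u\}$ is a rule $\psi$, and its error probability is $p=\E\err(f_h*M_2)$. For large $C_0$ we have $\eps|f_h*M_2(0)|\le C_0$ with probability at least $1/2$. Lemma \ref{lem:two} with $V=V'=f_h*M_2$ and $D(x)=\I\{x=0\}$ gives $p\ge c\eps$.

Let $d=1$. If $m\le\beta+1$, then $\gamma_m>H$. It remains to prove $p\ge ch^{\gamma_m}$ for fixed $m>\beta+1$.

By (A3) there are distinct nonzero points $y_0,\dots,y_{2m-1}\in(-1/8,1/8)$ with $[y_0,\dots,y_{2m-1}]K(-\cdot)\ne0$. Let $y$ range over a small closed ball $U\subset\R^{2m}$ around this configuration. Put $\omega_i=1/\prod_{j\ne i}(y_i-y_j)$. The map $y\mapsto(y_i,\omega_i)_{i<m}$ is a local diffeomorphism. Indeed, for fixed $y_0,\dots,y_{m-1}$, the monic polynomial $\prod_{j\ge m}(\cdot-y_j)$ is parametrized locally both by its simple roots and by its values at $y_0,\dots,y_{m-1}$. The same holds for $y\mapsto(y_i,-\omega_i)_{i\ge m}$. Shrink $U$ so that both maps are injective on it, with Jacobians bounded away from zero.

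Set $\tau=R_0^{-1/(2m-1)}$ and
\[
\mu_y=R_0\sum_{i<m}\omega_i\delta_{\tau y_i},\qquad \mu_y'=-R_0\sum_{i\ge m}\omega_i\delta_{\tau y_i}.
\]
Then $f_h*(\mu_y-\mu'_y)(x)=R_0[y_0,\dots,y_{2m-1}]f_h(x-\tau\,\cdot)$. Call this quantity $D(x)$ for $x\in\Gamma$, and let $D(0)=0$. By \eqref{eq:symbol}, $|D(x)|\le C\br x^{\beta-2m+1}$, so $\sum_x\br x^\beta|D(x)|\le C$. At the target,
\[
\eps|f_h*(\mu_y-\mu_y')(0)|=(h\tau)^\beta\big|[y_0,\dots,y_{2m-1}]K_{h\tau}(-\cdot)\big|\ge c(h\tau)^\beta,
\]
and $\eps|f_h*\mu_y(0)|\le C$.

All atoms of $\mu_y$ and $\mu'_y$ lie in a set $\mathcal B=[-\tau,\tau]\times\{cR_0\le|r|\le CR_0\}$. In the coordinates $(s/\tau,r/R_0)$, the density of $\Lambda$ on $\mathcal B$ is of order $\tau R_0^{-\alpha}=h\tau$. Let $V_3$ be the contribution to $f_h*M_2$ of the atoms outside $\mathcal B$. By symmetry and independence, $\PP(\eps|V_3(0)|>C_0)\le2\PP(|X(t)|>C_0)\le1/2$ for large $C_0$.

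Restrict to the event that $M_2$ has exactly $m$ atoms in $\mathcal B$. Change variables once by each of the two maps above, and average. This gives
\[
p\ge c(h\tau)^m\int_U\E\big[\err(V_3+f_h*\mu_y)+\err(V_3+f_h*\mu_y')\big]dy\ge c(h\tau)^{m+\beta},
\]
by Lemma \ref{lem:two}. Finally, $(h\tau)^{m+\beta}=h^{\gamma_m}$.
\end{proof}

\begin{remark}
Define
\begin{equation}\label{eq:kappa}
\kappa(\alpha,\beta)=\max\Big\{0,\ \max_{m\in\mathbb N}\Big(\frac{m-1-\beta}{2m-1}-\alpha m\Big)\Big\}\in\Big[0,\frac12\Big).
\end{equation}
This is continuous in $\alpha,\beta>0$, and $\gamma=\beta+(1-\kappa(\alpha,\beta))/\alpha$. In particular, $\gamma<\beta+1/\alpha$ if and only if $\alpha<\alpha_*(\beta)$.
\end{remark}

\section{Linear Extrapolation of Stable Random Fields}\label{sec:lin}

We first decompose the noise in a way that serves for both upper bounds. Fix $a>d$ with $\alpha a\ge H+2d$. Put $a_1=a+d+1$ and $w(s)=\br s^{-a}$, and fix an integer $q>\beta+a_1+d$. Choose $c_0\le1/2$ such that $|f|\ge|f(0)|/2$ on the ball of radius $2c_0$, and let $O=\{|s|\le c_0/h\}$.

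An atom $(s_i,r_i)$ is \emph{far} if $s_i\notin O$. Otherwise it is \emph{small} or \emph{large} according to whether $\rho_i=|r_i|w(s_i)$ is at most $1$ or exceeds $1$. Let $M^{\rm f}$ and $M^{\rm s}$ be the far and small parts of $M$. The number of large atoms is Poisson with bounded mean, and their values $\rho_i$ are independent with tail $z^{-\alpha}$, $z\ge1$. For a deterministic function $G$ with $|G|\le Cw$ and every $p\ge1$,
\begin{equation}\label{eq:parts}
\E\Big|\int G\,dM^{\rm s}\Big|^p\le C_p,\qquad
\PP\Big(\Big|\int G\,dM^{\rm f}\Big|>1\Big)\le C\int_{O^c}w^\alpha\le Ch^d\eps .
\end{equation}
The first bound holds because the integral is a centred Poisson integral with bounded jumps and bounded variance. The second is the tail bound for a stable law.

For large atoms put $\hat\rho_i=2^{\lceil\log_2\rho_i\rceil}$ and $\hat r_i=\hat\rho_i/w(s_i)$, so that $|r_i|\le\hat r_i<2|r_i|$. Let $\mathcal H$ be the $\sigma$-algebra generated by the small atoms and the pairs $(s_i,\hat\rho_i)$ of the large ones. Set
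\[
R=\max\big\{1,\ \max_{i\text{ large}}\hat r_i/R_0\big\}.
\]

\begin{lemma}\label{lem:anti}
For every $\mathcal H$-measurable $\Phi\ge0$, we have $\PP(|X(t)-u|\le\eps\Phi)\le C\eps\,\E[\Phi/R]$.
\end{lemma}

\begin{proof}
Given $\mathcal H$, the far part and the individual large atoms make independent contributions to $X(t)$. The far contribution has a nondegenerate stable law which does not depend on $h$, so it has a bounded density. The size $r_i$ of a large atom has conditional density at most $C/\hat r_i$. Its contribution $f(-hs_i)r_i/R_0$ therefore has density at most $CR_0/\hat r_i$. Hence the conditional density of $X(t)$ is at most $C/R$.
\end{proof}

A \emph{stencil} is a cube $\mathcal S\subset\Gamma$ of $q^d$ adjacent points within a bounded distance of the origin. Tensor product Lagrange interpolation gives bounded weights $\lambda_x$ with $\sum_{x\in\mathcal S}\lambda_xp(x)=p(0)$ for all polynomials $p$ of degree less than $q$. Put
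\[
G_{\mathcal S}(s)=f_h(-s)-\sum_{x\in\mathcal S}\lambda_xf_h(x-s)=K_h(-s)-\sum_{x\in\mathcal S}\lambda_xK_h(x-s).
\]
By Taylor's formula and \eqref{eq:symbol},
\begin{equation}\label{eq:stencil}
|G_{\mathcal S}(s)|\le C\br s^{\beta-q}\le Cw(s).
\end{equation}
The same bound holds for derivatives of any fixed order at distance at least $1/4$ from $\mathcal S\cup\{0\}$.

\begin{theorem}\label{thm:lin}
Assume {\rm(A1)--(A3)}. Let $\Psi(h)$ be $h^{\beta+d}$ for $\alpha<1$, $h^{\beta+d}\log(1/h)$ for $\alpha=1$, and $h^{\beta+d/\alpha}$ for $\alpha>1$.
\begin{itemize}
\item[(i)] If $\widehat X(t)=\varphi_t\big(\sum_{t_j\in T_h}\lambda_j(t)X(t_j)\big)$ with deterministic weights and deterministic nondecreasing functions $\varphi_t$, then $\mathcal E_u(\widehat X)\ge c\Psi(h)$.
\item[(ii)] There is a linear predictor, not depending on $u$, with $\widehat X(t)\stackrel d=X(0)$ for all $t\in W$ and $\mathcal E_u(\widehat X)\le C\Psi(h)$.
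\end{itemize}
\end{theorem}

\begin{proof}
(i): For $\alpha>1$ this follows from Theorem \ref{thm:lower}. Let $\alpha\le1$, let $t$ be remote, and let $p$ be the error probability at $t$. If $\{\widehat X(t)>u\}$ has probability $0$ or $1$, then $p\ge c$. Otherwise this event equals $\{\widetilde X>v\}$ almost surely, where $v\in\R$ and $\widetilde X$ is a linear combination of the observations, scaled to have distribution function $F$. Since $|F(u)-F(v)|\le p$, we may assume that $|u-v|\le Cp$.

Write $X(t)-\widetilde X=\eps\int g\,dM$. The function $g$ has the form considered in Lemma \ref{lem:sample}, with $\lambda_0=1$. Hence $|g|\ge c$ on a translate $I$ of one of the balls $I_i$. Let $\mathcal B=I\times[R_0^{1/2},R_0]$, so that $\Lambda(\mathcal B)\le Ch^{d/2}$.

Adding an atom $(s,r)\in\mathcal B$ to $M$ shifts $X(t)$ by some $b$ and $\widetilde X$ by some $\tilde b$. Here $|b|\le\sup|f|$, $|b-\tilde b|\ge c\eps r$, and $\eps r\le1$. After this addition the error probability is at least
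\[
|F(u-b)-F(v-\tilde b)|\ge c\eps r-Cp .
\]
Let $\mathcal N$ be the number of atoms in $\mathcal B$. By the Mecke formula \cite[Theorem 4.1]{LP}, the integral of this modified error probability over $\mathcal B$ with respect to $\Lambda$ equals $\E[\mathcal N\,\I\{\text{error}\}]$. Thus
\[
\E[\mathcal N\,\I\{\text{error}\}]\ge c\eps\int_{R_0^{1/2}}^{R_0}r^{-\alpha}dr-Cp\ge c\Psi(h)-Cp .
\]
For every $k\in\mathbb N$ the left side is at most
\[
kp+\E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k)]=kp+\Lambda(\mathcal B)^{k+1}.
\]
Choosing $k$ with $(k+1)d/2>\beta+d$ gives $p\ge c\Psi(h)$.

(ii): Take a stencil $\mathcal S$, and put $G=G_{\mathcal S}$ and $\widetilde X=\eps\sum_{x\in\mathcal S}\lambda_xY(x)$. By \eqref{eq:parts} and \eqref{eq:stencil}, outside an event of probability at most $C\eps$,
\[
|X(t)-\widetilde X|\le\eps\Phi,\qquad \Phi=1+\Big|\int G\,dM^{\rm s}\Big|+C\sum_{i\text{ large}}w(s_i)\hat r_i .
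\]
An error of $\widetilde X$ implies $|X(t)-u|\le|X(t)-\widetilde X|$. Large atoms satisfy $|r_i|>1$ and $\hat r_i/R\le\min(\hat r_i,R_0)$. Lemma \ref{lem:anti} therefore bounds the error probability by
\[
C\eps\Big(1+\int_{\R^d} w(s)\,ds\int_1^\infty\min(r,R_0)\,r^{-\alpha-1}dr\Big)\le C\Psi(h).
\]

Choose $\theta>0$ such that $\widehat X(t)=\theta\widetilde X$ has distribution function $F$. For $\alpha\ge1$, the triangle inequality in $L^\alpha$ gives $|\theta-1|\le C\eps$. For $\alpha<1$, the $\alpha$-th powers of the scale parameters of $\widetilde X$ and $X(t)$ differ by at most
\begin{align*}
h^d\int\big||f(-hs)-h^\beta G(s)|^\alpha-|f(-hs)|^\alpha\big|\,ds
&\le Ch^{d+\beta}\int_O|G|+h^d\int_{O^c}|G|^\alpha\\
&\le Ch^{\beta+d},
\end{align*}
because $|f(-hs)|\ge|f(0)|/2$ on $O$. In both cases $|\theta-1|\le C\Psi(h)$. The events $\{\widetilde X>u\}$ and $\{\theta\widetilde X>u\}$ differ with probability $|F(u)-F(\theta u)|\le C\Psi(h)$. Integrate over $t\in W$.
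\end{proof}

\begin{remark}
The predictor in (ii) is the same for all levels. Hence, for any fixed finite set of levels, the optimal value of the extrapolation problem in \cite[Section 2]{DMS} has exact order $\Psi(h)$. By (i), neither dropping the marginal constraint nor applying a quantile transformation improves this order.
\end{remark}

\section{Extrapolation by Conditional Simulation}\label{sec:cs}

Let $X'$ be drawn from the conditional law of $X$ given the observations, conditionally independently of $X$. Then $X'$ is a predictor with the same law as $X$. To bound its error, we study signed measures with few atoms which are almost invisible on the grid.

We use Kergin interpolation \cite{Kergin,Micchelli} in the following form. Let $\phi$ be smooth on a convex set containing $s_0,\dots,s_k$. Then there is a polynomial $p$ of degree at most $k$ with $p(s_i)=\phi(s_i)$ for all $i$ and
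\begin{equation}\label{eq:kergin}
|p(s)|\le\sum_{j=0}^k\frac{\sup\|D^j\phi\|}{j!}\prod_{i<j}|s-s_i|,\qquad s\in\R^d,
\end{equation}
where the suprema are taken over that convex set.

For $z\in\Z^d$ let $Q_z=z+[-3/4,3/4]^d$. Fix a smooth function $\chi\ge0$, supported in $Q_0$, with $\sum_z\chi(\cdot-z)=1$. For a signed measure $\nu$ with at most $n$ atoms and no other mass, put
\[
|\nu|_z=\max_{|k|<n}\Big|\int(s-z)^k\chi(s-z)\,\nu(ds)\Big| .
\]
Replacing $\phi$ by its Kergin polynomial at the atoms in $Q_z$, we obtain
\begin{equation}\label{eq:local}
\Big|\int\phi(s)\chi(s-z)\,\nu(ds)\Big|\le C\|\phi\|_{C^n(Q_z)}|\nu|_z .
\end{equation}

Let $\Delta$ be the unit forward difference in the first coordinate, and put $B_h=\Delta^qf_h=\Delta^qK_h$. By \eqref{eq:symbol}, $|B_h(s)|\le C\br s^{\beta-q}$. The same bound holds for derivatives of any fixed order on $|s|\ge q+1$.

The first lemma shows that the grid determines these local moments stably, however close the atoms are to each other.

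\begin{lemma}\label{lem:stable}
Fix $n\in\mathbb N$. Every signed measure $\nu$ consisting of at most $n$ atoms in $\{|s|\le1/(2h)\}$ satisfies
\[
\sup_{z\in\Z^d}\br z^{-a_1}|\nu|_z\le C\max_{x\in\Gamma,\ |x|\le3/(4h)}\br x^{-a_1}|B_h*\nu(x)| .
\]
\end{lemma}

\begin{proof}
Suppose not. Then along a sequence $h\to0$ there are grids and measures $\nu_h$ for which the ratio of the maximum on the right to the supremum on the left tends to zero. Translate the point $z$ attaining the supremum to the origin, and normalize. We obtain
\[
|\nu_h|_0=1,\qquad |\nu_h|_z\le\br z^{a_1},\qquad |B_h*\nu_h(x)|\le o(1)\br x^{a_1},
\]
where the last bound holds for all points of a translate of $\Z^d$ with $|x|\le1/(5h)$.

Pass to a subsequence along which these translates converge to some $\Gamma_\infty$, and each atom location converges or tends to infinity. By \eqref{eq:local} we may also assume that $\nu_h$ converges to a distribution $T$. Its support lies in the finite set $A$ of limits of atom locations. Moreover, $T\ne0$ because $|\nu_h|_0=1$.

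Let $x\in\Gamma_\infty$ be sufficiently far from $A$, and let $x_h\to x$ be grid points. Decompose $B_h*\nu_h(x_h)$ by the partition of unity. Cubes meeting the ball of radius $q+2$ around $x$ eventually contain no atoms. For the other cubes, \eqref{eq:local} bounds the terms by $C\br{z-x}^{\beta-q}\br z^{a_1}$, which is summable in $z$. Each term converges by \eqref{eq:symbol}. Consequently, $K*U(x)=0$ for $U=\Delta^qT$ and all $x\in\Gamma_\infty$ of sufficiently large norm.

The distribution $U$ has compact support. It is nonzero, since its Fourier transform is a product of two nonzero entire functions. Let $j$ be the least order of a nonvanishing moment of $U$. Taylor's formula gives
\[
K*U(x)=p(\partial)K(x)+O(|x|^{\beta-j-1}),\qquad |x|\to\infty,
\]
where $p\ne0$ is a homogeneous polynomial of degree $j$. The function $p(\partial)K$ is homogeneous of degree $\beta-j$, and $\Gamma_\infty$ contains sequences tending to infinity in every direction. Hence $p(\partial)K\equiv0$ off the origin, which contradicts (A3).
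\end{proof}

Bounded moments do not control the integral of the singular function $K_h(-\cdot)$. The next lemma shows that this integral can be large only if $\nu$ contains a chain of heavy atoms close to the origin.

\begin{lemma}\label{lem:chain}
Fix $n\in\mathbb N$ and $0<\beta'<\beta$. There is a constant $C_*$ with the following property. Let $\nu$ consist of at most $n$ atoms in $Q_0$, let $|\int s^kd\nu|\le1$ for $|k|<n$, and suppose that
\[
\Big|\int K_h(-s)\,\nu(ds)\Big|=C_*e^x\quad\text{with } x>0 .
\]
Then there are distinct atoms $s_0,\dots,s_k$ of $\nu$ and numbers $\zeta_0,\dots,\zeta_k\ge0$ such that
\begin{equation}\label{eq:chain}
|\nu\{s_i\}|\ge\exp\sum_{j\ge i}j\zeta_j,\qquad
|s_i|\le C\exp\Big(-\sum_{j\ge i}\zeta_j\Big),\qquad
x\le\sum_{j\ge1}(j-\beta')\zeta_j .
\end{equation}
\end{lemma}

\begin{proof}
After a fixed dilation we may assume that the atoms lie in the unit ball. On this ball, a smooth dyadic partition of unity gives $K_h(-\cdot)=\sum_\tau K^\tau$ with $\tau\in\{1,\frac12,\frac14,\dots\}$. Here $K^\tau$ is supported in $\{|s|\le2\tau\}$ and $\|D^jK^\tau\|\le C\tau^{\beta-j}$. Since $\sum_\tau\tau^{\beta-\beta'}<\infty$, there is a $\tau$ with
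\begin{equation}\label{eq:scale}
\Big|\int K^\tau d\nu\Big|\ge C_1\tau^\beta e^y,\qquad y=x+\beta'\log(1/\tau)>0 .
\end{equation}
We can make $C_1$ as large as needed by enlarging $C_*$.

Call a point $s$ of the unit ball \emph{inner} if $|s|\le4\tau$. Put $\ell(s)=\log(1/\tau)$ for inner points and $\ell(s)=\log(1/|s|)$ otherwise. Inspect the atoms in order of increasing norm. Let $s_0$ be the first inner atom with $|\nu\{s_0\}|>e^y$; it exists by \eqref{eq:scale}. Having selected $s_0,\dots,s_{i-1}$, and writing $\ell_j=\ell(s_j)$, let $s_i$ be the next atom $s$ for which
\begin{equation}\label{eq:select}
|\nu\{s\}|\exp\sum_{j=1}^{i-1}(\ell_j-\ell(s))>e^y .
\end{equation}
Let $s_0,\dots,s_k$ be all the selected atoms, of which $s_0,\dots,s_{k_0}$ are inner.

Put $\pi(s)=\prod_{j>k_0}(1-s\cdot s_j/|s_j|^2)$. On $\{|s|\le2\tau\}$ each factor lies in $[1/2,3/2]$ and has gradient at most $1/\tau$. So $K^\tau/\pi$, extended by zero, has derivatives of order $j$ bounded by $C\tau^{\beta-j}$. Let $p$ be its Kergin polynomial at $s_0,\dots,s_{k_0}$. The polynomial $\phi=p\pi$ has degree at most $k<n$ and agrees with $K^\tau$ at every selected atom. By \eqref{eq:kergin},
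\[
|\phi(s)|+|K^\tau(s)|\le C\tau^\beta\exp\sum_{j=1}^k(\ell_j-\ell(s))_+,\qquad |s|\le1 .
\]
For an unselected atom $s$, only atoms inspected before $s$ contribute to the last sum. Since $s$ was rejected, it contributes at most $C\tau^\beta e^y$ to $|\int(K^\tau-\phi)d\nu|$. The moment bounds give $|\int\phi\,d\nu|\le C\sup_{|s|\le1}|\phi(s)|$. Therefore
\[
\Big|\int K^\tau d\nu\Big|\le C\tau^\beta\Big(e^y+\exp\sum_{j=1}^k\ell_j\Big).
\]
For large $C_1$, comparison with \eqref{eq:scale} yields $y\le\sum_{j=1}^k\ell_j$.

Choose $b\ge0$ with $\sum_{j=1}^k(\ell_j-b)_+=y$. Discard the atoms with $\ell_j\le b$ and redefine $k$ accordingly. Put $l_j=\ell_j-b$, $l_{k+1}=0$ and $\zeta_j=l_j-l_{j+1}$. From \eqref{eq:select} and the choice of $s_0$,
\[
\log|\nu\{s_i\}|\ge y-\sum_{1\le j<i}(l_j-l_i)=il_i+\sum_{j>i}l_j=\sum_{j\ge i}j\zeta_j .
\]
Also $|s_i|\le4e^{-l_i}$, and $x\le y-\beta'l_0=\sum_{j\ge0}(j-\beta')\zeta_j$. This proves \eqref{eq:chain}.
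\end{proof}

Each atom of a chain will belong to one of two copies of the noise. On the line we need a precise way of sharing the cost of the chain between the copies.

\begin{lemma}\label{lem:share}
Let $\alpha_1,\beta'>0$ and $\kappa=\kappa(\alpha_1,\beta')$. Split $\{0,\dots,k\}$ into two classes, and let $p_j$ and $p_j'=j+1-p_j$ count their elements in $\{0,\dots,j\}$. There is $\theta\in[0,1]$ such that, with $A_j=(1+\alpha_1j)(\theta p_j+(1-\theta)p_j')$, we have for $1\le j\le k$
\begin{align}
j-\beta'&\le A_j+\kappa j,\label{eq:shareA}\\
j-\beta'&\le A_j+j\big(\theta\,\I\{p_j\ge1\}+(1-\theta)\I\{p'_j\ge1\}\big).\label{eq:shareB}
\end{align}
\end{lemma}

\begin{proof}
The function
\[
\varphi(j)=\frac{(1-\kappa)j-\beta'}{1+\alpha_1j}-\frac{j+1}2
\]
is concave on $[0,\infty)$, and by \eqref{eq:kappa} it is nonpositive at odd integers. For $\theta=1/2+\eta$, inequality \eqref{eq:shareA} reads $\varphi(j)\le\eta(p_j-p_j')$. If $\varphi\le0$ on $\{1,\dots,k\}$, take $\eta=0$.

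Otherwise $\varphi(i)>0$ for some even $i$ with $2\le i\le k$, and then $i>\beta'$. The number $p_i-p_i'$ is odd, and by symmetry we may assume it is positive. Take $\eta=\varphi(i)$. Concavity and $\varphi(i\pm1)\le0$ give
\[
\varphi(j)\le\eta(1-|j-i|)\le\eta(p_j-p_j').
\]
Moreover,
\begin{align*}
\eta&\le\varphi(i)-\tfrac12\big(\varphi(i-1)+\varphi(i+1)\big)\\
&=\frac{\alpha_1(1-\kappa+\alpha_1\beta')}{(1+\alpha_1(i-1))(1+\alpha_1i)(1+\alpha_1(i+1))}\le\frac{\alpha_1}{1+4\alpha_1}.
\end{align*}
In both cases \eqref{eq:shareA} holds, and $\min(\theta,1-\theta)\ge(1+2\alpha_1)/(2+8\alpha_1)$.

Inequality \eqref{eq:shareB} is trivial if $p_j,p_j'\ge1$. If one of them is zero, its right side is at least
\[
\frac{1+2\alpha_1}{2+8\alpha_1}\big(2j+1+\alpha_1j(j+1)\big)\ge j+\frac{1+\alpha_1(j-1)(j-2)}{2+8\alpha_1}>j .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cs}
Assume {\rm(A1)--(A3)}, and let $X'$ be the conditional simulation of $X$.
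\begin{itemize}
\item[(i)] If $d\ge2$, or if $d=1$ and $\alpha>\alpha_*(\beta)$, then $\mathcal E_u(X')\le Ch^{\beta+d/\alpha}$.
\item[(ii)] If $d=1$, then $\mathcal E_u(X')\le C_{\gamma'}h^{\gamma'}$ for every $\gamma'<\gamma$.
\end{itemize}
By Theorem \ref{thm:lower}, the order in {\rm(i)} and the exponent $\gamma$ in {\rm(ii)} are optimal among all predictors.
\end{theorem}

\begin{proof}
Fix $t\in W$. Let the Poisson process defining $M'$ be a conditionally independent copy of the one defining $M$, given the observations. Primes denote quantities built from $M'$. Then $Y'=Y$ on $\Gamma$, and we may take $X'(t)=\eps Y'(0)$.

If $X(t)$ and $X'(t)$ lie on different sides of $u$, then $|X(t)-u|+|X'(t)-u|=\eps|Y(0)-Y'(0)|$. Suppose that, for some $\mathcal H$-measurable $\Phi\ge0$,
\begin{equation}\label{eq:goal}
|Y(0)-Y'(0)|\le\Phi+\Phi'
\end{equation}
outside an event of probability at most $C\eps$. Outside this event, an error implies $|X(t)-u|\le\eps\Phi$ or $|X'(t)-u|\le\eps\Phi'$. By Lemma \ref{lem:anti}, the error probability is then at most
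\begin{equation}\label{eq:goal2}
C\eps\big(1+\E[\Phi/R]\big).
\end{equation}
It remains to construct $\Phi$.

\emph{Step 1: reduction to finitely many atoms.} Let $N$ be a large integer, to be chosen at the end. Let $M_0$ consist of the $N$ large atoms with the greatest $\hat\rho_i$, or of all large atoms if there are fewer. Break ties by location. Fix $2N+1$ stencils whose distances from each other and from the origin exceed $4\sqrt d+2$. Let $\mathcal F$ consist of the functions $G_{\mathcal S}$ for these stencils and the functions
\[
\br x^{-a_1}B_h(x-\cdot),\qquad x\in\Gamma,\ |x|\le3/(4h).
\]
Every $G\in\mathcal F$ satisfies $|G|\le c_Gw$, where $\sum_Gc_G\le C$. Put
\[
\sigma=1+\sum_{G\in\mathcal F}\Big|\int G\,dM^{\rm s}\Big|+\sum_{i\text{ large, not in }M_0}\hat\rho_i .
\]
The first sum has bounded moments of all orders by \eqref{eq:parts}. Given that there are $n_1$ large atoms, the second sum exceeds $v$ with probability at most $n_1^{N+1}(2n_1/v)^{\alpha(N+1)}$. Averaging over $n_1$ gives
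\begin{equation}\label{eq:sigma}
\PP(\sigma>v)\le Cv^{-\alpha(N+1)} .
\end{equation}

The family $\mathcal F$ has at most $Ch^{-d}$ elements. By \eqref{eq:parts}, outside an event of probability at most $C\eps$, the far parts of $M$ and $M'$ contribute at most $1$ to the integral of each $G\in\mathcal F$. We work outside this event. With $\nu=M_0-M_0'$ and $\bar\sigma=\sigma+\sigma'$, we have
\begin{equation}\label{eq:trim}
\Big|\int G\,dM-\int G\,dM'-\int G\,d\nu\Big|\le C\bar\sigma,\qquad G\in\mathcal F .
\end{equation}
For $x\in\Gamma$ with $|x|\le3/(4h)$, we have $B_h*(M-M')(x)=\Delta^q(Y-Y')(x)=0$. So Lemma \ref{lem:stable}, with $n=2N$, yields
\begin{equation}\label{eq:mom}
|\nu|_z\le C_2\bar\sigma\br z^{a_1},\qquad z\in\Z^d,
\end{equation}
where we may take $C_2\ge1$.

One of the stencils, say $\mathcal S$, is at distance more than $2\sqrt d+1$ from all atoms of $\nu$. We have $\int G_{\mathcal S}\,d(M-M')=Y(0)-Y'(0)$. Decompose $\int G_{\mathcal S}\,d\nu$ by the partition of unity. By \eqref{eq:stencil}, \eqref{eq:local} and \eqref{eq:mom}, the cubes $Q_z$ with $z\ne0$ contribute $O(\bar\sigma)$ in total. On $Q_0$, the function $G_{\mathcal S}-K_h(-\cdot)$ has bounded derivatives. With \eqref{eq:trim}, this gives
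\begin{equation}\label{eq:reduced}
|Y(0)-Y'(0)|\le\Big|\int K_h(-s)\chi(s)\,\nu(ds)\Big|+C\bar\sigma .
\end{equation}

\emph{Step 2: the cost of a chain.} For small $\varrho>0$ put $\alpha_1=\alpha-2\varrho$, $\beta'=\beta-\varrho$, and
\[
\Pi=\prod_{i\text{ large},\ s_i\in Q_0}\max\big(1,\ \hat r_i^{\,\alpha-\varrho}|s_i|^{-(d-\varrho)}\big).
\]
Choose $p'>1$ with $p'(\alpha-\varrho)<\alpha$ and $p'(d-\varrho)<d$. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:Pi}
\E\,\Pi^{p'}\le\exp\int_{Q_0\times\{|r|>1\}}\big((2|r|)^{\alpha-\varrho}|s|^{-(d-\varrho)}\big)^{p'}\Lambda(ds\,dr)\le C .
\end{equation}

Apply Lemma \ref{lem:chain} to $\chi\nu/(C_2\bar\sigma)$, whose moments are bounded by $1$ in view of \eqref{eq:mom}. By \eqref{eq:reduced}, either $|Y(0)-Y'(0)|\le C\bar\sigma$, in which case \eqref{eq:final1} and \eqref{eq:final2} below hold trivially, or
\[
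|Y(0)-Y'(0)|\le C\bar\sigma e^x
\]
and there is a chain satisfying \eqref{eq:chain}. Consider the second case. Since $C_2\bar\sigma\ge2$, at each point $s_i$ of the chain one of $M_0,M_0'$ has an atom of absolute size at least $\exp\sum_{j\ge i}j\zeta_j$. Assign the index $i$ to that copy, and let $p_j,p_j'$ be the resulting counts, as in Lemma \ref{lem:share}. For $j\ge1$ we have $(\alpha-\varrho)j+d-\varrho\ge\alpha_1j+d$. So \eqref{eq:chain} implies
\begin{equation}\label{eq:cost}
\log\Pi\ge\sum_{j\ge1}(\alpha_1j+d)p_j\zeta_j-C,\qquad
\log(R_0R)\ge\sum_{j:\,p_j\ge1}j\zeta_j ,
\end{equation}
and likewise for the primed quantities.

\emph{Step 3: proof of} (i). If $d\ge2$, then
\[
j-\beta'\le j+1\le(\alpha_1j+d)\frac{p_j+p_j'}2 .
\]
If $d=1$ and $\alpha>\alpha_*(\beta)$, take $\varrho$ so small that $\kappa(\alpha_1,\beta')=0$, and use \eqref{eq:shareA} instead. Multiply by $\zeta_j$ and sum over $j\ge1$. In both cases, \eqref{eq:chain} and \eqref{eq:cost} give $x\le\max(\log\Pi,\log\Pi')+C$. Hence
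\begin{equation}\label{eq:final1}
|Y(0)-Y'(0)|\le C\bar\sigma\max(\Pi,\Pi').
\end{equation}
Let $p$ be the exponent conjugate to $p'$, and choose $N$ with $\alpha(N+1)>p$. By Young's inequality, \eqref{eq:goal} holds with $\Phi=C(\sigma^p+\Pi^{p'})$. By \eqref{eq:sigma} and \eqref{eq:Pi}, $\E\Phi\le C$. Now \eqref{eq:goal2} proves (i).

\emph{Step 4: proof of} (ii). Let $d=1$, and take $\kappa$ and $\theta$ from Lemma \ref{lem:share}. For $j\ge1$ split $\zeta_j=\zeta_j^-+\zeta_j^+$, where $j\zeta_j^+$ is the length of the part of the interval $\big(\sum_{i>j}i\zeta_i,\sum_{i\ge j}i\zeta_i\big]$ above $\log R_0$. These intervals are disjoint, and $p_j$ is nondecreasing in $j$. So \eqref{eq:cost} gives
\[
\sum_{j\ge1}j\zeta_j^-\le\log R_0,\qquad
\sum_{j:\,p_j\ge1}j\zeta_j^+\le\log R,\qquad
\sum_{j:\,p'_j\ge1}j\zeta_j^+\le\log R' .
\]
Multiply \eqref{eq:shareA} by $\zeta_j^-$ and \eqref{eq:shareB} by $\zeta_j^+$, and sum. We obtain
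\[
x\le\kappa\log R_0+\theta\log(\Pi R)+(1-\theta)\log(\Pi'R')+C,
\]
and therefore
\begin{equation}\label{eq:final2}
|Y(0)-Y'(0)|\le C\bar\sigma R_0^\kappa(\Pi R+\Pi'R').
\end{equation}
Choose $N$ with $\varrho\alpha(N+1)\ge H$. By \eqref{eq:sigma}, $\PP(\bar\sigma>h^{-\varrho})\le C\eps$. Thus \eqref{eq:goal} holds with $\Phi=Ch^{-\varrho}R_0^\kappa\Pi R$. By \eqref{eq:goal2} and \eqref{eq:Pi}, the error probability is at most $Ch^{H-\varrho-\kappa/\alpha}$. As $\varrho\to0$, this exponent tends to $H-\kappa(\alpha,\beta)/\alpha=\gamma$.
\end{proof}

\begin{remark}
Randomization is not needed for these rates. The conditional median of $X(t)$ minimizes the error probability at every level, so it does at least as well as $X'$.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

The table evaluates Theorems \ref{thm:lower}, \ref{thm:lin} and \ref{thm:cs} for the exponential kernel in the plane, where $\beta=1$, and for the kernel $\exp(-|s|^{1/2})$ on the line, where $\beta=1/2$. In the latter case \eqref{eq:astar} gives $\alpha_*=1/10$.
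\[
\begin{array}{c|c|c|c|c}
d&\beta&\alpha&\text{linear predictors}&\text{all predictors}\\ \hline
2&1&3/2&h^{7/3}&h^{7/3}\\
2&1&1&h^3\log(1/h)&h^3\\
2&1&1/2&h^3&h^5\\
2&1&1/4&h^3&h^9\\ \hline
1&1/2&1/2&h^{3/2}&h^{5/2}\\
1&1/2&1/20&h^{3/2}&h^{243/14+o(1)}
\end{array}
\]
In the last row $\beta+1/\alpha=41/2$, but clusters of $m=4$ jumps lower the exponent to $243/14\approx17.36$.

In summary, for the fields considered here, linear level set extrapolation is order optimal when $\alpha>1$. It loses a logarithm when $\alpha=1$ and a power of the mesh when $\alpha<1$. We have not determined the factor $h^{o(1)}$ for $d=1$ and $\alpha\le\alpha_*(\beta)$. The constant in Lemma \ref{lem:stable} comes from compactness, and finding an efficiently computable predictor with the optimal rate for $\alpha\le1$ is left open.

\begin{thebibliography}{99}

\bibitem{ATWU} A.~Amini, P.~Th\'evenaz, J.~P. Ward, and M.~Unser, \emph{On the linearity of Bayesian interpolators for non-Gaussian continuous-time AR(1) processes}, IEEE Trans. Inform. Theory \textbf{59} (2013), 5063--5074.

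\bibitem{BGY} D.~Batenkov, G.~Goldman, and Y.~Yomdin, \emph{Super-resolution of near-colliding point sources}, Inf. Inference \textbf{10} (2021), 515--572.

\bibitem{BA} M.~Bevilacqua and H.~Araya, \emph{Kriging beyond Gaussianity: fixed-domain asymptotic optimality}, arXiv:2610.24115, 2026.

\bibitem{Bolin} D.~Bolin, \emph{Spatial Mat\'ern fields driven by non-Gaussian noise}, Scand. J. Stat. \textbf{41} (2014), 557--579.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Compressed sensing and best $k$-term approximation}, J. Amer. Math. Soc. \textbf{22} (2009), 211--231.

\bibitem{CH} T.~M. Cover and P.~E. Hart, \emph{Nearest neighbor pattern classification}, IEEE Trans. Inform. Theory \textbf{13} (1967), 21--27.

\bibitem{DMS} A.~Das, V.~Makogin, and E.~Spodarev, \emph{Extrapolation of stationary random fields via level sets}, arXiv:2108.12481, 2021.

\bibitem{Donoho} D.~L. Donoho, \emph{Superresolution via sparsity constraints}, SIAM J. Math. Anal. \textbf{23} (1992), 1309--1331.

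\bibitem{JKDP} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price, \emph{Instance-optimal compressed sensing via posterior sampling}, Proceedings of the 38th International Conference on Machine Learning, 2021.

\bibitem{KSS} W.~Karcher, E.~Shmileva, and E.~Spodarev, \emph{Extrapolation of stable random fields}, J. Multivariate Anal. \textbf{115} (2013), 516--536.

\bibitem{Kergin} P.~Kergin, \emph{A natural interpolation of $C^K$ functions}, J. Approx. Theory \textbf{29} (1980), 278--293.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson process}, Cambridge University Press, 2018.

\bibitem{MS} V.~Makogin and E.~Spodarev, \emph{Prediction of random variables by excursion metric projections}, arXiv:2207.00447, 2022.

\bibitem{MSS} V.~Makogin, E.~Spodarev, and I.~Sukhanov, \emph{Extrapolation of max-stable random fields with Fr\'echet marginals}, arXiv:2604.16206, 2026.

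\bibitem{Micchelli} C.~A. Micchelli, \emph{A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation}, Rocky Mountain J. Math. \textbf{10} (1980), 485--497.

\bibitem{ST} G.~Samorodnitsky and M.~S. Taqqu, \emph{Stable non-Gaussian random processes}, Chapman \& Hall, 1994.

\end{thebibliography}

\end{document}
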